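# ON THE STRONG GRAPHICAL LAW OF LARGE NUMBERS FOR UNBOUNDED RANDOM MAPPINGS: A RECESSION CRITERION

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The LLN (Law of Large Numbers) for random sets, proved by Artstein and Vitale (1975) [1] for compact sets, needs no boundedness: by Artstein and Hart (1981) [2], one integrable selection is enough. Less is known when the sets depend on a parameter. To approximate an inclusion $\bar S(x)\ni0$ by its sample average versions $S^\nu(x)\ni0$, one wants the *graphs* of $S^\nu$ to converge to the graph of the expectation mapping $\bar S$. Norkin and Wets (2013) [3] proved this graphical LLN for osc (outer semicontinuous) random mappings whose values lie in a ball of integrable radius. They pointed out that applications usually involve unbounded mappings, and that random cone-valued mappings are not covered.

This article replaces the integrable bound by a condition that is both necessary and sufficient. Call a direction *heavy* at $x$ if the values of the mapping have no integrable bound near that direction and near $x$. Suppose that the sets $\bar S(x)\subset\mathbb R^m$ contain no line and that their distance from the origin is locally bounded. For independent identically distributed (iid) samples we prove:

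> The graphical LLN holds if and only if, at each $x$, every heavy direction is a recession direction of $\bar S(x)$.

The random values may be unbounded and nonconvex, and both side conditions concern $\bar S$ alone. When $\bar S$ is also compact-valued, this gives a converse of the theorem of [3]: its integrable bound, in local form, is necessary. When the law fails but the heavy directions form a pointed cone, we compute the closed convex hull of each value of the outer graphical limit.

Lines are allowed in a second theorem. It gives the same criterion, together with outer semicontinuity of $\bar S$, for a class that includes every sum of a nonempty-valued integrably bounded osc mapping and a cone-valued osc mapping. An example shows that this criterion does not extend to arbitrary expectations containing lines.

Earlier results fall into two groups. Shapiro and Xu (2007) [5], Terán (2008) [6] and Norkin and Wets [3] assume compact values and an integrable bound. So does Le (2026) [7], who passes from iid samples to weakly convergent measures for jointly osc integrands. Even under such bounds one cannot expect uniform convergence in place of graphical convergence, see Tian and Royset (2025) [8].

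The second group allows unbounded values of a special kind. Epigraphs are treated by Attouch and Wets (1990) [9], Artstein and Wets (1995) [10] and Hess (1996) [11], subdifferentials of weakly convex functions by Davis and Drusvyatskiy (2022) [12], and maximal monotone operators by Salim (2023) [13]. All these laws give sufficient conditions. We use no such structure, but we keep the finite-dimensional range of [3] and do not consider rates or general perturbations of the measure.

The sufficiency proof adapts the support function and shrinking neighborhood arguments familiar from [3, 5, 10, 11]. A correcting cone of a similar kind appears in the Fatou lemma of Balder and Hess (1995) [14].

Necessity is the harder part. For *uniform* laws, the need for an integrable envelope of the centered functions is classical, see Talagrand (1987) [15]. It comes from one large summand, as in Kolmogorov's converse to the LLN. Graphical convergence, however, ignores averages that escape to infinity. Indeed, without a mean, any closed set can be the set of finite cluster points of iid averages, see Kesten (1970) [16] and Erickson (1976) [17]. We therefore observe a large summand at the later time when its contribution has shrunk to a prescribed size. To control the other summands at that time, we prove an estimate for random walks that is uniform over all distributions with bounded mean.

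Section 2 fixes the notation and introduces the heavy directions. Section 3 recalls the theorem of [3] and two general facts on graphical limits. Section 4 proves the main theorem, and Section 5 deals with lines.

# 2 Notation and preliminaries

We follow [4] for variational analysis.

## 2.1 Cones and set-valued mappings

Throughout, $X$ is a complete separable metric space, and $\mathbb B$ and $\Theta$ are the closed unit ball and the unit sphere of $\mathbb R^m$. The *direction* of $v\ne0$ is $v/|v|$. Cones contain the origin and need not be convex.

For a nonempty closed convex set $C$, the recession cone is $C^\infty=\{h\mid C+h\subset C\}$. Its unit vectors are the limits of directions of points $y^k\in C$ with $|y^k|\to\infty$. The set $C$ contains a line if and only if $C^\infty$ does.

A closed cone $G$ is *pointed* if $0\notin\operatorname{con}(G\cap\Theta)$. For convex $G$ this means that $G$ contains no line. Put
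$$D(G)=\{d\in\mathbb R^m\mid\langle d,h\rangle<0\ \text{ for all }h\in G\setminus\{0\}\}.$$
By separation, $G$ is pointed if and only if $D(G)\neq\emptyset$. In that case $D(G)$ is open and convex, its closure is the polar of $G$, and $\operatorname{con}G$ is the closed pointed cone
$$\operatorname{con}G=\{h\mid\langle d,h\rangle\le0\ \text{ for all }d\in D(G)\},\tag{1}$$
see [4, Chs. 3 and 6].

For $S:X\rightrightarrows\mathbb R^m$ write $S(U)=\bigcup_{x\in U}S(x)$. The mapping is *osc* if its graph is closed.

**2.1 Definition** (graphical convergence). *The set $\operatorname{Liminf}_\nu\operatorname{gph}S^\nu$ consists of the points each of whose neighborhoods meets $\operatorname{gph}S^\nu$ for all large $\nu$. The set $\operatorname{Limsup}_\nu\operatorname{gph}S^\nu$ is defined likewise, with infinitely many $\nu$. One writes $S^\nu\xrightarrow{g}S$ if both sets equal $\operatorname{gph}S$.*

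Both sets are closed, so a graphical limit is osc.

## 2.2 Random mappings and their heavy directions

Let $(\Xi,\Sigma,P)$ be a complete probability space.

**2.2 Definition** (random osc mappings). *A mapping $S:\Xi\times X\rightrightarrows\mathbb R^m$ is a* random osc mapping *if every graph $\operatorname{gph}S(\xi,\cdot)$ is closed and $\{\xi\mid\operatorname{gph}S(\xi,\cdot)\cap O\ne\emptyset\}\in\Sigma$ for all open $O$. Empty values are allowed.*

The Aumann expectation $ES(x)$ is the set of means of the integrable selections of $S(\cdot,x)$. Let $\xi_1,\xi_2,\dots$ be an iid sample from $P$, defined on the completed product space with probability $\Pr$, and put
$$\bar S(x)=\operatorname{cl}\operatorname{con}ES(x),\qquad S^\nu(x)=\frac1\nu\sum_{i=1}^\nu S(\xi_i,x).$$
The iid random graphs of [3] fit this description, with $\Xi$ the space of closed graphs.

We use standard measurability facts from [18] and [4, Ch. 14]. Where the graph is nonempty it has a *Castaing representation*, that is, a dense sequence of measurable selections $(x_k(\xi),v_k(\xi))$. Since the graph is closed,
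$$\operatorname{dist}(y,S(\xi,x))=\sup_n\inf_k\big\{|v_k(\xi)-y|+n\operatorname{dist}(x_k(\xi),x)\big\},$$
so this distance is jointly measurable. In particular each $S(\cdot,x)$ is a random closed set. Its nearest points, and the maximizers over it of a linear function, can be selected measurably where they exist. By the measurable projection theorem, $\{S^\nu(U)\cap Q\neq\emptyset\}$ is an event for Borel sets $U$ and $Q$.

**2.3 Definition** (heavy directions). *For open $U\subset X$ and relatively open $V\subset\Theta$, let*
$$M_{U,V}(\xi)=\sup\{r>0\mid re\in S(\xi,U)\text{ for some }e\in V\},$$
*with value $0$ if there is no such $r$. A vector $e\in\Theta$ is* heavy *at $x$ if $\mathbb EM_{U,V}=\infty$ for all open $U\ni x$ and $V\ni e$. The cone $H(x)$ consists of $0$ and the positive multiples of these vectors.*

The function $M_{U,V}$ is measurable, because $M_{U,V}(\xi)>t$ says that the graph meets an open set. The cone $H(x)$ is closed, because the directions that are not heavy form an open set.

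We call $S$ *locally integrably bounded at $x$* if $S(\xi,U)\subset\kappa(\xi)\mathbb B$ a.s. for some neighborhood $U$ of $x$ and some integrable $\kappa$.

**2.4 Lemma** (one-sided bounds).

(a) *$H(x)=\{0\}$ if and only if $S$ is locally integrably bounded at $x$.*

(b) *If $d\in D(H(x))$, there are $c>0$, a neighborhood $U$ of $x$ and an integrable $\kappa$ such that, a.s.,*
$$\langle d,v\rangle+c|v|\le\kappa(\xi)\quad\text{for all }v\in S(\xi,U).\tag{2}$$

**Proof.** Let $Z\subset\Theta$ be compact and disjoint from $H(x)$. Cover it by finitely many $V_l$ for which $\mathbb EM_{U_l,V_l}<\infty$ with some $U_l\ni x$. Put $U=\bigcap U_l$ and $\kappa_0=\sum M_{U_l,V_l}$. Then $|v|\le\kappa_0(\xi)$ whenever $v\in S(\xi,U)$ has its direction in $Z$.

Taking $Z=\Theta$ gives the nontrivial half of (a). For (b), choose $c>0$ with $\langle d,\cdot\rangle<-c$ on $H(x)\cap\Theta$, and take $Z=\{e\in\Theta\mid\langle d,e\rangle\ge-c\}$ and $\kappa=(|d|+c)\kappa_0$. ☐

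# 3 The bounded LLN and general facts on graphical limits

The result to be improved reads as follows in our notation. It is not used in the proofs.

**3.1 Theorem** (graphical LLN, bounded case, [3, Theorem 4.1]). *Let $X$ be a closed subset of a separable Banach space. Let $S$ be a nonempty-valued random osc mapping with $S(\xi,X)\subset\kappa(\xi)\mathbb B$ for an integrable $\kappa$. Then $\bar S$ is osc and $S^\nu\xrightarrow{g}\bar S$ a.s.*

One half of this convergence always holds. The next lemma is essentially [3, Lemma 4.2]. We prove it by the Shapley–Folkman argument of [1], which needs only the scalar LLN.

**3.2 Lemma** (inner limit). *For any random osc mapping, $\operatorname{gph}\bar S\subset\operatorname{Liminf}_\nu\operatorname{gph}S^\nu$ a.s.*

**Proof.** Let $y=\sum_l\lambda_l\mathbb Es_l$ be a finite convex combination, where the $s_l$ are integrable selections of $S(\cdot,x)$. Then $z^\nu=\nu^{-1}\sum_{i\le\nu}\sum_l\lambda_ls_l(\xi_i)\to y$ a.s.

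By the Shapley–Folkman lemma, a point in a sum of convex hulls of subsets of $\mathbb R^m$ has a representation in which all but at most $m$ summands lie in the sets themselves. Applied to the finite sets $\{s_l(\xi_i)\}_l$, this gives
$$\operatorname{dist}(z^\nu,S^\nu(x))\le\frac{2m}{\nu}\max_{i\le\nu}\sum_l|s_l(\xi_i)|.$$
The right side tends to $0$ a.s., since the averages of $\sum_l|s_l(\xi_i)|$ converge. Apply this to a countable dense set of points $(x,y)$ in $\operatorname{gph}\operatorname{con}ES$, and recall that the inner limit is closed. ☐

**3.3 Lemma** (outer limit). *For any random osc mapping there is a deterministic osc mapping $L\supset\bar S$ with $\operatorname{Limsup}_\nu\operatorname{gph}S^\nu=\operatorname{gph}L$ a.s. If a compact set $Q$ is disjoint from $L(x)$, there are open sets $U\ni x$ and $W\supset Q$ such that*
$$\lim_{n\to\infty}\Pr\{S^\nu(U)\cap W\ne\emptyset\ \text{ for some }\nu\ge n\}=0.\tag{3}$$

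**Proof.** Take a countable base of open rectangles in $X\times\mathbb R^m$. The event that a given rectangle meets infinitely many graphs $\operatorname{gph}S^\nu$ is invariant under finite permutations of the sample. By the Hewitt–Savage law it has probability $0$ or $1$.

Let $\operatorname{gph}L$ be the complement of the union of the rectangles for which this probability is $0$. It equals the outer limit a.s., and it contains $\operatorname{gph}\bar S$ by Lemma 3.2. For (3), cover $\{x\}\times Q$ by finitely many of these rectangles $U_l\times W_l$ with $x\in U_l$, and take $U=\bigcap U_l$, $W=\bigcup W_l$. ☐

Thus $S^\nu\xrightarrow{g}\bar S$ has probability one if $L(x)\subset\bar S(x)$ for all $x$, and probability zero otherwise.

# 4 A criterion for the graphical LLN: Expectations without lines

**4.1 Theorem** (a.s.-graphical LLN for closed-valued random mappings). *Assume*

(a) *$S$ is a random osc mapping and the sample is iid;*

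(b) *the function $x\mapsto\operatorname{dist}(0,\bar S(x))$ is finite and locally bounded;*

(c) *none of the sets $\bar S(x)$ contains a line.*

*Then the following are equivalent:*

(i) *$S^\nu\xrightarrow{g}\bar S$ a.s.;*

(ii) *$H(x)\subset\bar S(x)^\infty$ for every $x\in X$;*

(iii) *for every $x\in X$ and $d\in D(\bar S(x)^\infty)$ there are a neighborhood $U$ of $x$ and an integrable $\kappa$ such that, a.s., $\langle d,v\rangle\le\kappa(\xi)$ for all $v\in S(\xi,U)$.*

*When they hold, $\bar S$ is osc.*

**Proof.** We rely on the description of $L$ in Theorem 4.3 below.

If (ii) holds, $H(x)$ is pointed by (c). Theorem 4.3(a) gives $L(x)\subset\bar S(x)+\operatorname{con}H(x)=\bar S(x)$, which is (i). If (i) holds, then $L=\bar S$, so $\bar S$ is osc. Theorem 4.3(b) gives $\bar S(x)=\bar S(x)+\operatorname{con}H(x)$, which is (ii).

Under (ii) we have $D(\bar S(x)^\infty)\subset D(H(x))$, so (iii) follows from Lemma 2.4(b).

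Finally assume (iii), and let $h\in H(x)\cap\Theta$ and $d\in D(\bar S(x)^\infty)$. Suppose $\langle d,h\rangle>c>0$. Then $V=\{e\in\Theta\mid\langle d,e\rangle>c\}$ is a neighborhood of $h$ with $M_{U,V}\le|\kappa|/c$, which is impossible since $h$ is heavy. Hence $\langle d,h\rangle\le0$, and (1) gives $h\in\bar S(x)^\infty$. ☐

**4.2 Corollary** (the integrable bound is necessary). *Assume* (a) *and* (b) *of Theorem 4.1, and let $\bar S$ be compact-valued. Then $S^\nu\xrightarrow{g}\bar S$ a.s. if and only if $S$ is locally integrably bounded at every point. For compact $X$, this means that $S(\xi,X)\subset\kappa(\xi)\mathbb B$ a.s. for one integrable $\kappa$.*

**Proof.** Here $\bar S(x)^\infty=\{0\}$. Apply Lemma 2.4(a) and, for compact $X$, take a finite cover. ☐

This contains Theorem 3.1 together with its converse. The next theorem also says what happens when the law fails.

**4.3 Theorem** (the outer limit). *Let $S$ be a random osc mapping, let the sample be iid, and let $x\in X$.*

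(a) *If $H(x)$ is pointed, then $\bar S(x)+\operatorname{con}H(x)$ is closed, contains no line, and contains $L(x)$. In particular, $L(x)$ is then empty if $\bar S(x)$ is.*

(b) *Suppose that $\operatorname{dist}(0,\bar S(\cdot))$ is bounded on a neighborhood of $x$. Then $\operatorname{cl}\operatorname{con}L(x)$ contains no line if and only if $H(x)$ is pointed, and in that case*
$$\operatorname{cl}\operatorname{con}L(x)=\bar S(x)+\operatorname{con}H(x).\tag{4}$$

**Proof.** The proof uses Lemmas 4.4–4.7, which follow it. Part (a) is contained in Lemma 4.4.

For (b), put $C=\operatorname{cl}\operatorname{con}L(x)\supset\bar S(x)\ne\emptyset$. If $H(x)$ is pointed, then $C$ contains no line by (a).

Conversely, suppose that $C$ contains no line. Choose $\rho>0$ such that $\operatorname{con}ES(x')$ meets $\rho\mathbb B$ for all $x'$ near $x$. Let $Q$, $R$, $\delta$ be given by Lemma 4.7 for $C$ and $\rho$. Since $Q\cap L(x)=\emptyset$, Lemma 3.3 provides a neighborhood $U$ of $x$ and an integer $n$ with
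$$\Pr\{S^\nu(U)\cap Q\neq\emptyset\ \text{ for some }\nu\ge n\}<\delta.\tag{5}$$
Shrink $U$ so that the property of $\rho$ holds on it.

Fix $x'\in U$. Take a convex combination $\sum_l\lambda_l\mathbb Es_l\in\rho\mathbb B$, where the $s_l$ are integrable selections of $S(\cdot,x')$. On an enlarged probability space, let $l_1,l_2,\dots$ be iid indices with distribution $\lambda$, independent of the sample. The vectors $v_i=s_{l_i}(\xi_i)$ are iid, their mean lies in $\rho\mathbb B$, and their averages lie in $S^\nu(x')$ a.s. By (5) and Lemma 4.7, $\mathbb E|v_1|\le\rho+nR$. Hence
$$\mathbb E\operatorname{dist}(0,S(\xi,x'))\le\rho+nR\quad\text{for all }x'\in U.$$

Lemma 4.6 now gives $H(x)\subset C^\infty$. So $H(x)$ is pointed and $\bar S(x)+\operatorname{con}H(x)\subset C$. The opposite inclusion follows from (a). ☐

**4.4 Lemma** (Limsup inclusion). *If $H(x)$ is pointed, then $\bar S(x)+\operatorname{con}H(x)$ is closed and contains no line. Moreover, on one event of probability one, the following hold for all such $x$ and all sequences $\nu_k\to\infty$, $x^k\to x$, $y^k\in S^{\nu_k}(x^k)$:*

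(a) *if $y^k\to y$, then $y\in\bar S(x)+\operatorname{con}H(x)$;*

(b) *if $|y^k|\to\infty$ and $y^k/|y^k|\to h$, then $h\in\operatorname{con}H(x)$.*

**Proof.** For $U$ in a countable base of $X$ and $d\in\mathbb Q^m$, define the measurable function
$$g_{U,d}(\xi)=\sup\{\langle d,v\rangle\mid v\in S(\xi,U)\},\qquad\sup\emptyset=-\infty.$$
Apply the scalar LLN to the truncations $\max\{g_{U,d},-p\}$, $p\in\mathbb N$. This gives an event of probability one on which
$$\limsup_\nu\frac1\nu\sum_{i=1}^\nu g_{U,d}(\xi_i)\le\mathbb Eg_{U,d}\quad\text{whenever }\mathbb Eg_{U,d}^+<\infty.\tag{6}$$
The event does not depend on $x$, and we work on it.

Let $H(x)$ be pointed, put $D=D(H(x))$, and let $\sigma$ be the support function of $\bar S(x)$. Fix $d\in D\cap\mathbb Q^m$. Take basic neighborhoods $U_j$ that decrease to $x$, with diameters tending to $0$, on which (2) holds. We claim that, a.s.,
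$$g_{U_j,d}(\xi)\downarrow g(\xi):=\sup\{\langle d,v\rangle\mid v\in S(\xi,x)\}.$$
Indeed, if the limit exceeds $\alpha\in\mathbb R$, pick $v_j\in S(\xi,U_j)$ with $\langle d,v_j\rangle>\alpha$. These vectors are bounded by (2). Their cluster points lie in $S(\xi,x)$, so $g(\xi)\ge\alpha$. Since $g_{U_j,d}\le\kappa$, monotone convergence gives $\mathbb Eg_{U_j,d}\downarrow\mathbb Eg\in[-\infty,\infty)$.

Clearly $\sigma(d)\le\mathbb Eg$. If $\mathbb Eg>-\infty$, then by (2) the supremum defining $g$ is attained a.s., and a measurable maximizer $s$ satisfies $c|s|\le\kappa-g$. So $s$ is an integrable selection, and $\mathbb Eg=\langle d,\mathbb Es\rangle\le\sigma(d)$. Thus $\sigma(d)=\mathbb Eg$ in either case.

For each $j$ we have $x^k\in U_j$ for large $k$. Using (6) and letting $j\to\infty$, we obtain
$$\limsup_k\langle d,y^k\rangle\le\sigma(d)<\infty\quad\text{for all }d\in D\cap\mathbb Q^m.\tag{7}$$
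In case (b) this gives $\langle d,h\rangle\le0$ on a dense subset of $D$, and (1) applies. If $\bar S(x)=\emptyset$, then $\sigma=-\infty$, so (7) excludes case (a) and nothing remains to be proved.

Let $\bar S(x)\neq\emptyset$. The convex function $\sigma$ is finite on a dense subset of $D$, hence finite and continuous on $D$. By (1), $\bar S(x)^\infty\subset\operatorname{con}H(x)$. Therefore $\bar S(x)^\infty\cap(-\operatorname{con}H(x))=\{0\}$, and the sum $\bar S(x)+\operatorname{con}H(x)$ is closed. Its support function equals $\sigma$ on $\operatorname{cl}D$ and $+\infty$ elsewhere. As this function is finite on an open set, the sum contains no line.

In case (a), inequality (7) and continuity give $\langle d,y\rangle\le\sigma(d)$ on $D$. For $d\in\operatorname{cl}D$, $d_0\in D$ and $\varepsilon>0$ we have $d+\varepsilon d_0\in D$, so
$$\langle d+\varepsilon d_0,y\rangle\le\sigma(d)+\varepsilon\sigma(d_0).$$
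Letting $\varepsilon\downarrow0$ extends the inequality to $\operatorname{cl}D$. Hence $y$ belongs to the sum. ☐

The next lemma turns a large summand into an average of controlled size.

**4.5 Lemma** (one large summand). *Let $U\subset X$ and $V\subset\Theta$ be open, and let $b,t>0$. Suppose that $\mathbb E\operatorname{dist}(0,S(\xi,x'))\le b$ for all $x'\in U$, and put*
$$Q(V,t,b)=\{re+w\mid t/2\le r\le t,\ e\in V,\ |w|\le4b\}.$$
*Then, for every $n\ge1$,*
$$\Pr\{S^\nu(U)\cap Q(V,t,b)\ne\emptyset\text{ for some }\nu\ge n\}\ \ge\ \frac14\min\Big\{\frac12,\ \sum_{j\ge n}P\{M_{U,V}>tj\}\Big\}.$$

**Proof.** The events $B_j=\{M_{U,V}(\xi_j)>tj\}$ are independent. Let $p_j=\Pr B_j$. On $B_j$ choose $x_j\in U$ and $v_j\in S(\xi_j,x_j)$ such that $|v_j|>tj$ and $v_j$ has its direction in $V$. Taking the first suitable member of a Castaing representation makes $(x_j,v_j)$ a measurable function of $\xi_j$ alone. On $B_j$ define
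$$\nu_j=\lceil|v_j|/t\rceil,\qquad T_j=\frac1{\nu_j}\sum_{i\le\nu_j,\ i\ne j}\operatorname{dist}(0,S(\xi_i,x_j)).$$
Then $\nu_j>j$ and $t/2\le|v_j|/\nu_j\le t$.

If $B_j$ occurs and $T_j\le4b$, select $v_j$ from the $j$th summand and a point of least norm from each of the others. This gives a point of $S^{\nu_j}(x_j)\cap Q(V,t,b)$.

Given $\xi_j$, both $x_j$ and $\nu_j$ are fixed, while the other $\xi_i$ still have distribution $P$. By Markov's inequality,
$$\Pr(B_j\cap\{T_j>4b\})\le p_j/4.$$
Let $\tau$ be the first $j\ge n$ for which $B_j$ occurs, with $\tau=\infty$ if there is none, and put $q_j=\Pr\{\tau\ge j\}$. The events $\{\tau=j,\ T_j\le4b\}$ are disjoint and have probability at least $p_j(q_j-1/4)$. So the probability in the statement is at least $\frac14\sum_{j\in J}p_j$, where $J=\{j\ge n\mid q_j\ge1/2\}$.

If $J$ contains all $j\ge n$, we are done. Otherwise $J=\{n,\dots,j^*-1\}$ for some $j^*$, and $\sum_{j\in J}p_j\ge1-q_{j^*}>1/2$. ☐

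**4.6 Lemma** (heavy directions survive in the limit). *If $\mathbb E\operatorname{dist}(0,S(\xi,\cdot))$ is bounded on a neighborhood of $x$, then $H(x)\subset(\operatorname{cl}\operatorname{con}L(x))^\infty$.*

**Proof.** Let $b>0$ be such a bound. A selection of least norm is integrable, so $L(x)\supset\bar S(x)\neq\emptyset$.

Let $e\in H(x)\cap\Theta$ and $t>0$. Suppose that the compact set $Q(\{e\},t,b)$ is disjoint from $L(x)$. Take $U$ and $W$ as in (3), with $U$ so small that the bound $b$ holds on it. For a small neighborhood $V$ of $e$ we have $Q(V,t,b)\subset W$. Since $\mathbb EM_{U,V}=\infty$, the series in Lemma 4.5 diverges for every $n$. The probability in (3) is then at least $1/8$ for all $n$, a contradiction.

So for every $t$ there is a point $y_t\in L(x)\cap Q(\{e\},t,b)$. As $t\to\infty$, we have $|y_t|\to\infty$ and $y_t/|y_t|\to e$. ☐

Lemma 4.6 needs a bound on the mean of a norm, whereas Theorem 4.1 assumes only a bound on the norm of a mean. The following estimate connects the two. Its constants do not depend on the distribution.

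**4.7 Lemma** (a uniform estimate for random walks). *Let $C\subset\mathbb R^m$ be a nonempty closed convex set containing no line, and let $\rho>0$. There are a compact set $Q$ disjoint from $C$ and numbers $R,\delta>0$ with the following property. If $n\ge1$ and $v_1,v_2,\dots$ are iid integrable vectors with*
$$|\mathbb Ev_1|\le\rho,\qquad\mathbb E|v_1|>\rho+nR,$$
*then their averages $\bar v_\nu$ satisfy $\Pr\{\bar v_\nu\in Q\text{ for some }\nu\ge n\}\ge\delta$.*

**Proof.** *The constants.* Choose a unit vector $d\in D(C^\infty)$ and $\gamma\in(0,1/2)$ such that
$$\varphi(y)=\langle d,y\rangle+2\gamma|y|$$
is negative on $C^\infty\cap\Theta$. Then $\varphi\le\beta$ on $C$ for some $\beta\ge0$. Otherwise an unbounded sequence in $C$ would yield a unit vector $h\in C^\infty$ with $\varphi(h)\ge0$. Put
$$R=\frac{8(\beta+2\rho+1)}{\gamma^2},\qquad t=\frac{40R}\gamma,\qquad\delta=\frac{\gamma^2}{1280},$$
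$$V=\{e\in\Theta\mid\langle d,e\rangle>-\gamma\},\qquad Q=\{y\mid|y|\le t+8R+\rho,\ \varphi(y)\ge\beta+1\}.$$
The set $Q$ is compact and disjoint from $C$. For $e\in V$ and $r\ge0$ we have $\varphi(re+w)\ge\gamma r-2|w|$. Hence, with $\mu=\mathbb Ev_1$,
$$\mu+\{re\mid\gamma R/8\le r\le t,\ e\in V\}\subset Q,\qquad\mu+Q(V,t,2R)\subset Q.\tag{8}$$
Indeed, $\varphi$ is at least $\gamma^2R/8-2\rho=\beta+1$ on the first set, and at least $20R-16R-2\rho\ge\beta+1$ on the second.

*The block length.* Let $a_\nu=\mathbb E|\bar v_\nu-\mu|$. By the LLN in $L^1$, $a_\nu\to0$. By Jensen's inequality, $\nu a_\nu$ is nondecreasing, so $na_n\ge a_1>nR$. There is thus a largest $N$ with $a_N>R$. It satisfies $N\ge n$ and
$$R<a_N\le\frac{N+1}N\,a_{N+1}\le2R.$$
Let $Y_1,Y_2,\dots$ be the averages of $v_i-\mu$ over consecutive blocks of length $N$. They are iid and centered, and $R<\mathbb E|Y_1|\le2R$.

*Two cases.* Let $M=|Y_1|$ if $Y_1$ has its direction in $V$, and $M=0$ otherwise. Then
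$$\langle d,Y_1\rangle\le M-\gamma(|Y_1|-M).$$
Taking expectations gives $\mathbb EM\ge\gamma R/(1+\gamma)\ge\gamma R/2$. Consequently,
$$\mathbb E[M;\ \gamma R/8<M\le t]\ge\gamma R/8\qquad\text{or}\qquad\mathbb E[M;\ M>t]\ge\gamma R/4.$$

In the first case, $\Pr\{\gamma R/8<M\le t\}\ge\gamma R/(8t)=4\delta$. On this event $\bar v_N=\mu+Y_1\in Q$ by (8).

In the second case, use that the number of positive integers below $u>1$ is at least $u/2$. This gives
$$\sum_{j\ge1}\Pr\{M>tj\}\ge\frac{\mathbb E[M;\ M>t]}{2t}\ge4\delta.$$
Apply Lemma 4.5 to the singletons $\{Y_j\}$, with a one-point parameter space, $b=2R$ and starting index $1$. With probability at least $\delta$, some average $k^{-1}\sum_{j\le k}Y_j$ lies in $Q(V,t,2R)$. Then $\bar v_{kN}\in Q$ by (8), and $kN\ge n$. ☐

This completes the proofs of Theorems 4.1 and 4.3.

**4.8 Remark** (dependent samples). Lemmas 3.2 and 4.4 use only that each $\xi_i$ has distribution $P$ and that the scalar strong law holds for every integrable function. Hence the sufficiency of (ii) or (iii), and the inclusion in Theorem 4.3(a) for the outer limit, remain valid for stationary ergodic samples. By Etemadi's theorem [19], they also hold for pairwise independent ones. Necessity is proved only for iid samples.

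**4.9 Example** (a fixed ordering cone). *Let $G$ be a pointed closed convex cone and $S$ a random osc mapping with*
$$S(\xi,x)+G\subset S(\xi,x)\subset G+\kappa(\xi)\mathbb B$$
*for an integrable $\kappa$. Then $S^\nu\xrightarrow{g}\bar S$ a.s., even if some values are empty.*

**Detail.** If $V$ is at distance $c>0$ from $G$, then $M_{X,V}\le\kappa/c$. So $H(x)\subset G$. Since $\bar S(x)+G=\bar S(x)$, Theorem 4.3(a) applies. The case $G=\{0\}$ contains Theorem 3.1. The case $G=\mathbb R_+$, $S=[f,\infty)$ is the epigraphical LLN under an integrable minorant, cf. [9, 10, 11]. ☐

**4.10 Example** (moments cannot replace the bound). *The graphical LLN can fail for a continuous single-valued mapping with mean zero whose moments of each order are bounded uniformly in $x$.*

**Detail.** Let $X=[0,1]$ and $\xi=(\varepsilon,Z,u)$ with independent components. Here $\varepsilon$ is a symmetric sign, $u$ is uniform on $X$, and $Z\ge1$ is finite with $\mathbb EZ=\infty$. Put
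$$S(\xi,x)=\{\varepsilon Z\max(0,\,1-|x-u|\exp Z)\}.$$
The $p$th absolute moment is at most $2\,\mathbb E[Z^p\exp(-Z)]$, and $\bar S\equiv\{0\}$. On a nonempty open set $U$, the supremum of the norm is at least $Z\mathbf 1_{\{u\in U\}}$, which is not integrable. Apply Corollary 4.2. ☐

**4.11 Example** (limits of the statements). *Assumption* (b) *cannot be omitted from Theorem 4.1, and the convex hull cannot be omitted from the left side of* (4).

**Detail.** Both examples are deterministic. On $[0,1]$ let $S(0)=\{0\}$ and $S(x)=\{1/x\}$ for $x>0$. Then $S^\nu=S=\bar S$ is osc, so the law holds, although $H(0)=\mathbb R_+$.

On $[-1,1]$, with $m=2$, let $S(0)=\{0\}$, $S(x)=\{0,(1/x,0)\}$ for $x>0$, and $S(x)=\{0,(0,1/|x|)\}$ for $x<0$. Then $L(0)=H(0)$ is the union of the two nonnegative half-axes. ☐

# 5 A criterion for the graphical LLN: Cone-valued terms and lines

When $\bar S(x)$ contains a line, large summands can cancel and leave a finite remainder. The criterion persists if the heavy directions along such lines come only from a cone-valued term. Outer semicontinuity of $\bar S$ then becomes part of the condition. Below, $H_A$, $\bar A$ and $A^\nu$ are defined for $A$ as $H$, $\bar S$ and $S^\nu$ are for $S$.

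**5.1 Theorem** (a.s.-graphical LLN with a cone-valued term). *Let the sample be iid, write $N(x)=\bar S(x)^\infty$, and assume*

(a) *$S=A+K$, where $S$ and $A$ are nonempty-valued random osc mappings and every $K(\xi,x)$ is a cone;*

(b) *the function $x\mapsto\mathbb E\operatorname{dist}(0,S(\xi,x))$ is finite and locally bounded;*

(c) *$H_A(x)\cap N(x)\cap(-N(x))=\{0\}$ for every $x$.*

*Then $S^\nu\xrightarrow{g}\bar S$ a.s. if and only if $\bar S$ is osc and $H(x)\subset N(x)$ for every $x$.*

**Proof.** By (b), $\operatorname{dist}(0,\bar S(\cdot))$ is locally bounded, so $N$ is well defined. If the law holds, then $\bar S=L$ is osc, and Lemma 4.6 gives $H\subset N$. We prove the converse in three steps.

*Step 1: for almost every $\xi$, $K(\xi,x)\subset N(x)$ for all $x$.* Take countable bases of $X$ and $\Theta$. Outside one null set, $M_{U,V}(\xi)<\infty$ for all basic pairs with $\mathbb EM_{U,V}<\infty$. Fix such a $\xi$, a unit vector $e\in K(\xi,x)$, and $a\in A(\xi,x)$.

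The points $a+re\in S(\xi,x)$ are unbounded as $r\to\infty$, and their directions tend to $e$. So $M_{U,V}(\xi)=\infty$ for all basic $U\ni x$ and $V\ni e$. By the choice of $\xi$, none of these $M_{U,V}$ is integrable. Hence $e\in H(x)\subset N(x)$.

*Step 2: $N$ is osc.* Let $x^k\to x$ and $h^k\to h$ with $h^k\in N(x^k)$. Along a subsequence there are $z^k\in\bar S(x^k)$ converging to some $z$. For $r\ge0$ we have $z^k+rh^k\in\bar S(x^k)$, and so $z+rh\in\bar S(x)$. Thus $h\in N(x)$.

*Step 3: $L\subset\bar S$.* Since $A\subset S$, we have $H_A(x)\subset N(x)$. If a finite sum of elements of $N(x)$ lies in $-N(x)$, then so does each term. By (c), a finite sum of elements of $H_A(x)$ can therefore lie in $-N(x)$ only if all terms vanish. So $H_A(x)$ is pointed and
$$\operatorname{con}H_A(x)\cap(-N(x))=\{0\}.\tag{9}$$

Work on the event where Lemma 4.4 holds for $A$ and Step 1 holds for every $\xi_i$. Let $\nu_k\to\infty$, $x^k\to x$ and $y^k\to y$ with $y^k\in S^{\nu_k}(x^k)$. By Step 1 and the convexity of $N(x^k)$,
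$$y^k=a^k+h^k,\qquad a^k\in A^{\nu_k}(x^k),\quad h^k\in N(x^k).$$

Suppose that $a^k$ is unbounded. Along a subsequence, $|a^k|\to\infty$ and $a^k/|a^k|\to e$, where $e\in\operatorname{con}H_A(x)$ by Lemma 4.4(b). Then $h^k/|a^k|\to-e$, and $-e\in N(x)$ by Step 2. This contradicts (9).

So we may assume that $a^k\to a$ and $h^k\to h\in N(x)$. Lemma 4.4(a) gives
$$y=a+h\in\bar A(x)+\operatorname{con}H_A(x)+N(x)\subset\bar S(x).\qquad☐$$

The next corollary settles the case of everywhere-defined random cones, which [3] singles out as beyond the reach of Theorem 3.1. The cones may be nonconvex and may contain lines.

**5.2 Corollary** (bounded mapping plus random cone). *Let $A$ and $K$ be random osc mappings. Suppose that $A$ is nonempty-valued and locally integrably bounded at every point, and that every value of $K$ is a cone. For $S=A+K$ and an iid sample, $S^\nu\xrightarrow{g}\bar S$ a.s. if and only if $\bar K=\operatorname{cl}\operatorname{con}EK$ is osc and*
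$$\operatorname{gph}K(\xi,\cdot)\subset\operatorname{gph}\bar K\quad\text{for almost every }\xi.$$

**Proof.** After discarding a null set, every $A(\xi,\cdot)$ is locally bounded. So $S(\xi,\cdot)$ has a closed graph, and this graph is measurable by the projection theorem. Assumptions (a)–(c) of Theorem 5.1 hold, with $H_A\equiv\{0\}$.

An integrable selection $s$ of $S(\cdot,x)$ splits into integrable selections of $A(\cdot,x)$ and $K(\cdot,x)$: select measurably from $A(\xi,x)\cap(s(\xi)-K(\xi,x))$. As $\bar A(x)$ is compact, it follows that $\bar S=\bar A+\bar K$ and $N=\bar K$.

If the law holds, Theorem 5.1 and Steps 1 and 2 of its proof give the two stated conditions. Conversely, these conditions are the conclusions of Steps 1 and 2, and Step 3 then gives the law. ☐

Some restriction on lines is unavoidable, as the last example shows.

**5.3 Example** (cancellation along a line). *There are convex-valued random osc mappings $S$ and $S'$ into $\mathbb R^2$, all of whose values contain $0$, such that:*

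- *for each $x$, the sets $S(\cdot,x)$ and $S'(\cdot,x)$ have the same distribution;*
- *they have the same osc expectation $\bar S$ and the same cones $H(x)\subset\bar S(x)^\infty$;*
- *the graphical LLN holds for $S'$ and fails for $S$.*

**Detail.** Let $X=\{0\}\cup\{1/k\mid k\ge1\}$, and let $\xi=(r_k,\varepsilon_k)_{k\ge1}$ consist of independent symmetric signs. With $\Pi=[-\frac12,\frac12]\times\mathbb R$, put $S(\xi,0)=S'(\xi,0)=\Pi$ and
$$S(\xi,1/k)=[0,1]\cdot(r_k,k\varepsilon_k),\qquad S'(\xi,1/k)=[0,1]\cdot(r_1,k\varepsilon_1).$$
The graphs are closed, because along a bounded sequence taken from these segments the first coordinate tends to $0$ as $k\to\infty$.

The common expectation has $\bar S(0)=\Pi$ and $\bar S(1/k)\subset\Pi$, so it is osc. For both mappings, $H(1/k)=\{0\}$ and $H(0)=\{0\}\times\mathbb R=\Pi^\infty$.

For $S'$, the first coordinate of a sample average at $1/k$ lies in $[-f_\nu^-,f_\nu^+]$, where $f^\pm_\nu\to\frac12$ are the sample frequencies of $r_1=\pm1$. So the outer limit at $0$ lies in $\Pi$. At the other points Theorem 4.3(a) applies, and the law holds.

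For $S$, fix an even $\nu$. The events
$$\Big\{r_k(\xi_i)=1\text{ for all }i\le\nu,\quad\sum_{i\le\nu}\varepsilon_k(\xi_i)=0\Big\},\qquad k\ge1,$$
are independent and have the same positive probability. Hence, almost surely, for every even $\nu$ there is $k\ge\nu$ with $(1,0)\in S^\nu(1/k)$. Thus $(1,0)\in L(0)\setminus\bar S(0)$. ☐

# References

[1] Artstein Z., Vitale R.A., A strong law of large numbers for random compact sets, Ann. Probab., 3 (1975), 879–882.

[2] Artstein Z., Hart S., Law of large numbers for random sets and allocation processes, Math. Oper. Res., 6 (1981), 485–492.

[3] Norkin V.I., Wets R.J-B, On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik S.-Petersburg Univ. Ser. 10, 2013, no. 3, 102–111.

[4] Rockafellar R.T., Wets R.J-B, Variational Analysis. Springer, 1998.

[5] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390–1399.

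[6] Terán P., On a uniform law of large numbers for random sets and subdifferentials of random functions, Statist. Probab. Lett., 78 (2008), 42–49.

[7] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035 (2026).

[8] Tian L., Royset J.O., Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568 (2025).

[9] Attouch H., Wets R.J-B, Epigraphical processes: laws of large numbers for random lsc functions, Séminaire d'Analyse Convexe, Montpellier, 1990, 13.1–13.29.

[10] Artstein Z., Wets R.J-B, Consistency of minimizers and the SLLN for stochastic programs, J. Convex Anal., 2 (1995), 1–17.

[11] Hess C., Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator, Ann. Statist., 24 (1996), 1298–1315.

[12] Davis D., Drusvyatskiy D., Graphical convergence of subgradients in nonconvex optimization and learning, Math. Oper. Res., 47 (2022), 209–231.

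[13] Salim A., A strong law of large numbers for random monotone operators, Set-Valued Var. Anal., 31 (2023), article 38.

[14] Balder E.J., Hess C., Fatou's lemma for multifunctions with unbounded values, Math. Oper. Res., 20 (1995), 175–188.

[15] Talagrand M., The Glivenko–Cantelli problem, Ann. Probab., 15 (1987), 837–870.

[16] Kesten H., The limit points of a normalized random walk, Ann. Math. Statist., 41 (1970), 1173–1205.

[17] Erickson K.B., Recurrence sets of normed random walk in $R^d$, Ann. Probab., 4 (1976), 802–828.

[18] Castaing C., Valadier M., Convex Analysis and Measurable Multifunctions. Lecture Notes in Math. 580, Springer, 1977.

[19] Etemadi N., An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete, 55 (1981), 119–122.

**Summary.** We study iid sample averages of random osc mappings with closed, possibly unbounded, values in $\mathbb R^m$. Suppose that the closed convex expectation has values without lines, at locally bounded distance from the origin. Then the strong graphical LLN holds if and only if every direction in which the mapping has no local integrable bound is a recession direction of the expectation. For compact-valued expectations, this shows that the integrable bound of Norkin and Wets is necessary in its local form. When these directions form a pointed cone, we also identify the closed convex hull of each value of the outer limit. A second criterion allows lines and covers sums of integrably bounded and cone-valued mappings. An example shows that it does not extend to all expectations containing lines.

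**Keywords:** random set-valued mappings, unbounded random sets, strong law of large numbers, graphical convergence, recession cone.
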